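# On the Sparse Shortcut Topology with Untrained Hidden Layers: Universal Approximation at Minimum Width and Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse shortcut topology, every hidden layer is wired to the output. How much can these shortcuts do on their own? We study a tanh network of fixed width whose hidden weights are Gaussian and never trained. We assume that the network is in its ordered phase, which includes the standard weight variance at every width and all variances at width one. First, we prove that training only the shortcuts almost surely gives a universal approximator on $[0,1]^n$ if and only if the width is at least $n$. Then, we extend universality to all tree-shaped wirings. Furthermore, at width $n$ we determine the error up to constants. With depth $L$ and shortcut weights of total size $B$, the worst error over functions of smoothness $s$ is of order $L^{-s/n}+(\log B)^{-s/(n+1)}$. No linear space of comparable dimension improves on the first term. Finally, we derive the exact convergence rate of gradient descent and a nearly minimax generalization bound.

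**Impact Statement.** Approximation theorems for narrow networks choose the hidden weights to suit the target, and theorems for random networks let the width grow. With shortcuts to the output, both requirements can be dropped together. The price is the size of the shortcut weights, which we determine.

**Index Terms.** Theoretical deep learning, shortcut network, random features, minimum width, Lyapunov exponent.

## I. INTRODUCTION

Neural networks are known to be universal in two different regimes. A wide network is universal [2], even when its hidden weights are random and only its last layer is fitted [3]–[5]. A narrow network is universal when it is deep enough and its hidden weights are carefully chosen [6]–[9].

Fan et al. [1] studied a sparse topology in which the hidden layers form a chain and each layer has a shortcut to the output. They proved that one ReLU neuron per layer suffices for univariate functions, and that width $2n^2+n$ suffices for $n$ variables. They also showed that a family of tree-shaped networks shares the univariate property. Their weights are set by hand, and they left open whether training finds such a construction.

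These results do not separate the contribution of the shortcuts from that of the hidden weights. To isolate the shortcuts, we draw the hidden layers at random and freeze them. On $K=[0,1]^n$, let

$$h_0(x)=x,\qquad h_1=\tanh(W_{\rm in}x+b_{\rm in}),\qquad h_k=\tanh(W_kh_{k-1}+b_k)\quad(k\ge2).\tag{1}$$

Each hidden layer has $w$ neurons. All entries are independent, with weights $N(0,\gamma^2/w)$ and biases $N(0,\beta^2)$, where $\gamma,\beta>0$. The network of depth $L$ outputs

$$F_v(x)=v_*+\sum_{k=0}^{L}v_k\cdot h_k(x).\tag{2}$$

Only $v$ is trainable, and $\|v\|_1$ is the sum of the absolute values of its entries.

At first sight, depth should be useless here. In the ordered phase, a random chain squeezes all inputs together exponentially fast, so its deep layers are almost constant [17], [18]. We show that this collapse is what makes the network universal. Once the inputs occupy a tiny region, each neuron is extremely close to its Taylor polynomial, and the shortcuts can combine these polynomials.

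Our contributions are as follows.

1. Almost surely, a frozen chain of depth $O(d^w)$ reproduces all polynomials of degree $d$ with exponentially small error (Theorem 1). Its minimum universal width is exactly $n$, and universality extends to every tree-shaped wiring (Proposition 2).
2. At width $n$, we prove matching upper and lower bounds on the error, jointly in the depth and the size of the shortcut weights (Theorem 2).
3. We find the exact worst-case rate of gradient descent on the shortcuts, and show that least squares generalizes at a nearly minimax rate (Propositions 3 and 4).

The study is theoretical. Section III treats expressivity, and Section IV treats rates, training and generalization.

## II. RELATED WORK

The width needed by fully adjustable networks has been studied for plain architectures [6], [7] and residual ones [8], [9]. Without shortcuts, a tanh network of width $n$ is not universal even if all its weights are trained [10]. Narrow ReLU networks approximate Lipschitz functions at the rate $L^{-2/n}$ [11], and Liu and Chen [12] obtained this rate in the uniform norm at width $n+11$. All these constructions encode the target in the hidden weights.

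Approximation theorems for random features let the width tend to infinity [3]–[5]. Results for deep networks with random early layers [14] or sampled weights [15] rely on a final part that is trained or arbitrarily wide. Random layers with shortcuts to the output are used in practice as deep random vector functional link networks [13]. A related architecture was used in [16] to define a kernel through increasing depth. We know of no earlier universality theorem in which the width is fixed and every hidden parameter is drawn independently of the target.

Several ideas in the proofs have a history. Mhaskar [19] obtained optimal rates for shallow networks by extracting polynomials from a smooth activation, using specially chosen small weights. Lemma 1 is a simple case of the theory of stable manifolds and nonstationary normal forms [20]–[22], and we prove the version we need. Lemma 2 is related to the small-ball estimates of Carbery and Wright [24]. The entropy argument in Proposition 1 follows an idea from random dynamics [25]. For iterates of a single holomorphic map, density of spans is studied under the name of cyclicity of composition operators [23]. The main new step is Lemma 3, which gains one polynomial direction per layer at a cost that the collapse of the chain can pay for.

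## III. EXPRESSIVITY

We first define the ordered phase, then prove the approximation theorem, and then pass from chains to trees.

Throughout, $|\cdot|$ is the maximum norm of a real or complex vector, and matrices carry the induced operator norm. The symbol $\|\cdot\|_\infty$ is the supremum norm on $K$. Unless called deterministic, positive constants $c,C$ may depend on the drawn hidden layers. They never depend on the target, the degree or the depth.

### A. The ordered phase

Consider the Markov chain $z\mapsto\tanh(Wz+b)$ on $[-1,1]^w$. Given $z$, the coordinates of $Wz+b$ are independent centered Gaussians with variance in $[\beta^2,\beta^2+\gamma^2]$. Doeblin's condition therefore holds, so the chain has a unique stationary law, and this law has a density.

Let $(W_k,b_k,z_k)_{k\in\mathbb Z}$ be the corresponding stationary ergodic process. Thus $z_k=\tanh(W_kz_{k-1}+b_k)$, and $(W_k,b_k)$ is independent of the past. We use its weights with $k\ge2$ in (1) and draw the first layer independently. The sequence $z_k$ serves only as a reference orbit.

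The Jacobian of layer $k$ along this orbit is $J_k=\operatorname{diag}(1-z_{k,i}^2)W_k$. It is almost surely invertible. Both $\log^+\|J_k\|$ and $\log^+\|J_k^{-1}\|$ are integrable, because $1/\tanh'(t)\le e^{2|t|}$ and $\log|\det W_k|$ is integrable. The Lyapunov exponent

$$\lambda=\lim_{k\to\infty}\frac1k\log\|J_k\cdots J_1\|$$

exists almost surely and in mean, and depends only on $w,\gamma,\beta$. We call the network *ordered* if $\lambda<0$.

**Proposition 1:** The network is ordered if $\gamma\le1$. For $w=1$, it is ordered for all $\gamma,\beta>0$.

**Analysis:** Fix $u_0\ne0$ and set $u_k=J_ku_{k-1}$. Then $\|u_k\|_2\le\|W_ku_{k-1}\|_2$. By rotation invariance, the ratios $\|W_ku_{k-1}\|_2/\|u_{k-1}\|_2$ are independent and identically distributed. They are nonconstant and have mean square $\gamma^2$, so their mean logarithm is less than $\log\gamma$. The law of large numbers, applied to each basis vector $u_0$, gives $\lambda<\log\gamma$.

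For $w=1$, put $t_k=W_kz_{k-1}+b_k$, so that $t_1=W_1\tanh t_0+b_1$. The variables $t_0,t_1$ have the same bounded density and finite variance, hence the same finite differential entropy. A change of variables gives

$$\operatorname{Ent}(t_1\mid W_1,b_1)=\operatorname{Ent}(t_0)+\mathbb E\log|W_1\tanh'(t_0)|=\operatorname{Ent}(t_1)+\lambda .$$

Since $\operatorname{Cov}(t_1,b_1)=\beta^2>0$, the conditioning strictly lowers the entropy. Hence $\lambda<0$. ∎

### B. Width-bounded universal approximator with frozen layers

**Theorem 1:** Let $w\ge n$ and $\lambda<0$. Almost surely there is a constant $C$ with the following property. For every $d\ge1$ and every real polynomial $P$ of total degree at most $d$, some network (2) of depth at most $Cd^w$ satisfies

$$\|P-F_v\|_\infty\le e^{-d}\|P\|_\infty,\qquad \|v\|_1\le \exp(Cd^{w+1})\|P\|_\infty .\tag{3}$$

In particular, the networks (2) are almost surely dense in $C(K)$. If $w<n$, they are never dense.

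**The sketch of analysis:** Write $y_k(x)=h_k(x)-z_k$ for $k\ge1$.

- Step 1 shows that $y_k$ tends to zero exponentially, and that a polynomial of bounded degree undoes this collapse up to a bounded distortion.
- Step 2 shows that the Taylor polynomial of a fresh neuron is unlikely to be close to a given subspace.
- Step 3 uses one neuron per layer to collect all polynomials in $y_L$ of degree at most $D$.
- Step 4 converts these into polynomials in $x$.

**Preliminaries:** Let $\mathcal P_D$ be the space of real polynomials in $w$ variables of degree at most $D$. For a polynomial or power series $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Let $[\varphi]_D$ be the Taylor polynomial of $\varphi$ at $0$ of degree $D$.

Suppose that $\varphi$ is holomorphic and bounded by $1$ on $\{|u|<\rho\}$, where $\rho\le1$. Cauchy's estimates give, for $0<\nu<1$,

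$$\|[\varphi]_d\|\le\Big(\frac{w+1}{\rho}\Big)^d,\qquad |\varphi(u)-[\varphi]_d(u)|\le\frac{\nu^{d+1}}{1-\nu}\quad\text{if }|u|\le\nu\rho .\tag{4}$$

Center each layer at the reference orbit by setting

$$f_k(y)=\tanh\big(W_k(z_{k-1}+y)+b_k\big)-z_k,\qquad R_k=1+4\|W_k\| .$$

Then $f_k(0)=0$, $f_k'(0)=J_k$, and $y_k=f_k(y_{k-1})$ for $k\ge2$. Almost surely $R_k=e^{o(k)}$.

Since $|\tanh|\le1$ on the strip $|\operatorname{Im}t|\le\pi/4$, we have $|\tanh^{(j)}(t)|/j!\le2^j$ for real $t$. Hence each coordinate of the series $f_k(y/R_k)$ has norm at most $\sum_{j\ge1}2^{-j}=1$. For any polynomial $p$, the series $p(f_k(y/R_k))$ then has norm at most $\|p\|$. Writing $A_kp=[p\circ f_k]_D$, we obtain

$$\|A_kp\|\le R_k^D\|p\|,\qquad |p(f_k(y))-(A_kp)(y)|\le(R_k|y|)^{D+1}\|p\|\quad\text{if }|y|\le1/R_k .\tag{5}$$

On $\mathcal P_D$, the map $A_k$ is block triangular with respect to degree, and its diagonal blocks are symmetric powers of $J_k$. Its determinant is therefore a power of $\det J_k$, and it is invertible.

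We use the following form of Oseledets' theorem.

**Multiplicative ergodic theorem** [26]: Let $(M_k)_{k\in\mathbb Z}$ be a stationary ergodic sequence of invertible linear maps of a finite-dimensional real space, with $\log^+\|M_0^{\pm1}\|$ integrable. Let $\chi_0\in\mathbb R$. Almost surely the space is a direct sum $E\oplus E'$ such that

$$\limsup_{t\to\infty}\tfrac1t\log\|M_t\cdots M_1p\|\le\chi_0\ \ (p\in E),\qquad \limsup_{t\to\infty}\tfrac1t\log\|M_{1-t}^{-1}\cdots M_0^{-1}p\|<-\chi_0\ \ (p\in E').$$

**Analysis:** If $w<n$, every $F_v$ is affine along a fixed nonzero direction in $\ker W_{\rm in}$. So is every uniform limit of such functions, which excludes $\|x\|_2^2$. From now on, assume $w\ge n$ and put $\kappa=-\lambda/2>0$.

*Step 1: the collapse and its polynomial inverse.* Let $\Phi_t=f_t\circ\cdots\circ f_1$, with $\Phi_0$ the identity.

**Lemma 1:** There are a deterministic integer $r\ge1$ and a deterministic $\chi>0$ for which the following holds almost surely. There exist $Q\ge1$ and real polynomial maps $p_t:\mathbb C^w\to\mathbb C^w$ of degree at most $r$ such that, for all $t\ge0$ and on the complex polydisc $|y|\le1/Q$:

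- (a) $\Phi_t$ is holomorphic and $|\Phi_t(y)|\le Qe^{-\kappa t}|y|$;
- (b) each coordinate of $p_t$ has norm at most $Qe^{\chi t}$;
- (c) $|p_t(\Phi_t(y))-y|\le Q|y|^2$.

*Proof.* Choose an integer $N$ and $\varepsilon\in(0,1)$ such that
$$\mathbb E\log(\|J_N\cdots J_1\|+\varepsilon)<-\kappa N.$$
Group the layers into blocks of length $N$. Let $g_i$ be the composition of the maps $f_k$ in block $i$, and let $\Pi_i$ be the product of the numbers $R_k$ in that block.

By (5) with $D=0$, all partial compositions in block $i$ are holomorphic and bounded by $\Pi_i|y|$ on $|y|\le1/\Pi_i$. By (4) with $d=1$,

$$|g_i(y)|\le(\|g_i'(0)\|+\varepsilon)|y|\qquad\text{if }|y|\le\varepsilon/(2\Pi_i^2).$$

Put $a_i=\prod_{l\le i}(\|g_l'(0)\|+\varepsilon)$, with $a_0=1$. The ergodic theorem gives $a_i\le Ce^{-\kappa'Ni}$ for some $\kappa'>\kappa$, while $\Pi_i=e^{o(i)}$. Thus $\inf_i\varepsilon/(2\Pi_i^2a_{i-1})$ is positive. For $|y|$ below this number, induction gives $|\Phi_{iN}(y)|\le a_i|y|$. Times inside the next block cost at most the factor $\Pi_{i+1}$. This proves (a).

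Put $\chi_0=\mathbb E\log^+\|J_0^{-1}\|$ and $\chi=\chi_0+1$, and choose $r\ge1$ with $(r+1)\kappa>\chi$. Apply the multiplicative ergodic theorem to $M_k=A_k^{-1}$, acting on the polynomials in $\mathcal P_r$ that vanish at $0$. The integrability assumption follows from (5) and the formula for $\det A_k$.

Suppose that $p$ has linear part $\ell\ne0$. Then $A_{1-t}\cdots A_0p$ has linear part $\ell J_0\cdots J_{1-t}$, whose norm is at least

$$\|\ell\|\prod_{k=1-t}^0\|J_k^{-1}\|^{-1}\ge e^{-(\chi_0+o(1))t}.$$

So every element of $E'$ has zero linear part. Consequently, $E$ contains polynomials with any prescribed linear part.

Choose $p_0(y)=y+O(|y|^2)$ with all coordinates in $E$, and set $p_t=A_t^{-1}p_{t-1}$ coordinatewise. This gives (b). For all sufficiently small $|y|$, part (a) gives $R_t|\Phi_{t-1}(y)|\le1$ for every $t\ge1$. Since $A_tp_t=p_{t-1}$, inequality (5) yields

$$|p_t(\Phi_t(y))-p_{t-1}(\Phi_{t-1}(y))|\le Ce^{\chi t}\big(R_te^{-\kappa t}|y|\big)^{r+1}.$$

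The sum over $t$ is $O(|y|^2)$, which proves (c). ∎

Lemma 1 is local, so we must show that all inputs eventually enter its range. Fix a deterministic $Q$ for which the event $\mathcal G$, that (a)–(c) can be satisfied with this $Q$, has positive probability. This event depends only on $z_0$ and $(W_k,b_k)_{k\ge1}$. Call a time $k$ *good* if $\|W_k\|\le1/(128Q)$ and $\mathcal G$ holds for the process shifted by $k$.

The function $z\mapsto\Pr(\mathcal G\mid z_0=z)$ is positive on a set of positive Lebesgue measure. Given $z_{-1}$ and $W_0$, the bias $b_0$ gives $z_0$ a positive density on $(-1,1)^w$. Hence time $0$ is good with positive probability. By the ergodic theorem, good times almost surely have positive density.

Let $\tau\ge2$ be a good time. Since tanh is $1$-Lipschitz and $|y_{\tau-1}|\le2$, part (a) gives

$$|y_\tau(x)|\le\frac1{64Q},\qquad |y_k(x)|\le e^{-\kappa(k-\tau)}\qquad(x\in K,\ k\ge\tau).\tag{6}$$

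*Step 2: a fresh neuron supplies a new direction.*

**Lemma 2:** There is a deterministic $C_0$ with the following property. Let $D\ge1$, let $U$ be a proper subspace of $\mathcal P_D$, and let $z\in[-1,1]^w$. Let $a\in\mathbb R^w$ and $b\in\mathbb R$ be the random weights and bias of one neuron, and put $\psi(y)=[\tanh(a\cdot(z+y)+b)]_D$. Then

$$\mathbb E\operatorname{dist}(\psi,U)^{-\theta}\le C_0,\qquad\theta=\frac1{2D+2}.$$

*Proof.* Let $X$ be a fixed nondegenerate Gaussian variable, or the tanh of one. In both cases, its density multiplied by $(1+|x|)^{1/2}$ is bounded and integrable. Since $\max(1,|\zeta|)\le1+|X|+|X-\zeta|$, it follows that

$$\sup_{\zeta\in\mathbb C}\ \mathbb E\Big(\frac{\max(1,|\zeta|)}{|X-\zeta|}\Big)^{1/2}<\infty .$$

Let $q(x)=q_*\prod_i(x-\zeta_i)$ have degree at most $D+1$. Each coefficient $q_j$ satisfies $|q_j|\le2^{D+1}|q_*|\prod_i\max(1,|\zeta_i|)$. Hölder's inequality with $D+1$ factors therefore gives

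$$\mathbb E|q(X)|^{-\theta}\le C|q_j|^{-\theta}\qquad\text{for every }j,\tag{7}$$

where $C$ depends only on the law of $X$.

Put $t=a\cdot z+b$. The covariance eigenvalues of $(a,t)$ are bounded above and away from zero, uniformly in $z$. Its density is thus at most a constant times the density of a fixed vector of independent Gaussians. So we may assume that $a_1,\dots,a_w,t$ are independent.

We have $\tanh^{(j)}(t)/j!=\Theta_j(\tanh t)$, where
$$\Theta_0(u)=u,\qquad \Theta_{j+1}(u)=\frac{(1-u^2)\Theta_j'(u)}{j+1}.$$
The polynomial $\Theta_j$ has degree $j+1$ and leading coefficient $\pm1$.

Choose a linear functional $\mu$ that vanishes on $U$ and satisfies $\max_\alpha|\mu(y^\alpha)|=1$, with the maximum attained at $\alpha^*$. Then

$$\operatorname{dist}(\psi,U)\ge|\mu(\psi)|=\Big|\sum_{|\alpha|\le D}\mu(y^\alpha)\frac{|\alpha|!}{\alpha!}\,\Theta_{|\alpha|}(\tanh t)\,a^\alpha\Big|,$$

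where $|\alpha|$ denotes the total degree. Apply (7) to $a_1,\dots,a_w$ in turn, each time selecting the coefficient of $a_i^{\alpha_i^*}$. This bounds the required expectation by $C^w\,\mathbb E|\Theta_{|\alpha^*|}(\tanh t)|^{-\theta}$. One more application of (7), with the leading coefficient, completes the proof. ∎

*Step 3: collecting all polynomials of a deep layer.* For $D\ge1$, set

$$M=\dim\mathcal P_D,\qquad L=\Lambda M,\qquad\eta=e^{-\kappa LD/4},$$

where $\Lambda\ge2$ is a deterministic integer chosen below. For $g\in C(K)$, define

$$\mathcal N_D(g)=\inf_v\big(\|g-F_v\|_\infty+\eta\|v\|_1\big),$$

with the infimum over networks of depth $L$. This is a seminorm, and $\mathcal N_D(g)\le\|g\|_\infty$. Every neuron in the first $L$ layers has seminorm at most $\eta$.

**Lemma 3:** For a suitable $\Lambda$, almost surely, for all large $D$,

$$\mathcal N_D\big(p(y_L)\big)\le e^{-\kappa LD/8}\|p\|\qquad\text{for all }p\in\mathcal P_D .$$

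*Proof.* Let $q_k(y)$ be the first coordinate of $z_k+y$. Then $\|q_k\|\le2$, and $q_k(y_k)$ is the first neuron of layer $k$. Starting from $U_{L-M}=\{0\}$, define, for $L-M<k\le L$,

$$U_k=A_k^{-1}U_{k-1}+\mathbb Rq_k,\qquad\iota_k=\min\{1,\operatorname{dist}(A_kq_k,U_{k-1})\}.$$

The space $U_{k-1}$ has dimension less than $M$ and is determined by the process up to time $k-1$. Conditionally on this past, $A_kq_k$ is the polynomial $\psi$ of Lemma 2. Hence $\iota_k>0$ almost surely. The dimension grows by one at every step, and $U_L=\mathcal P_D$.

Let $\varepsilon_k\ge0$ be the least number such that $\mathcal N_D(p(y_k))\le\varepsilon_k\|p\|$ for all $p\in U_k$. In particular, $\varepsilon_{L-M}=0$.

Write $p\in U_k$ as $p=\tilde p+\xi q_k$ with $A_k\tilde p\in U_{k-1}$. Then $|\xi|\iota_k\le\|A_kp\|$, so (5) gives

$$|\xi|\le R_k^D\|p\|/\iota_k,\qquad\|\tilde p\|\le3R_k^D\|p\|/\iota_k .$$

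Since $k-1\ge L/2$, inequality (6) gives $R_k|y_{k-1}|\le e^{-\kappa L/4}$ on $K$ for all large $D$. By (5), the functions $\tilde p(y_k)$ and $(A_k\tilde p)(y_{k-1})$ then differ by at most $\eta\|\tilde p\|$. Therefore

$$\mathcal N_D(p(y_k))\le\eta|\xi|+\eta\|\tilde p\|+\varepsilon_{k-1}R_k^D\|\tilde p\|\le\frac{R_k^{2D}}{\iota_k}(4\eta+3\varepsilon_{k-1})\|p\| .$$

It follows that $\varepsilon_k+\eta\le5(R_k^{2D}/\iota_k)(\varepsilon_{k-1}+\eta)$, and so

$$\varepsilon_L\le\eta\,5^M\prod_{k=L-M+1}^{L}\frac{R_k^{2D}}{\iota_k}.\tag{8}$$

By the Cauchy–Schwarz inequality and Lemma 2,

$$\mathbb E\big[(R_k^{2D}/\iota_k)^{\theta/2}\,\big|\,\text{past}\big]\le(\mathbb ER_k)^{1/2}(1+C_0)^{1/2}=:C_1 .$$

Thus the product in (8), raised to the power $\theta/2$, has expectation at most $C_1^M$. It exceeds $(eC_1)^M$ with probability at most $e^{-M}$, which is summable over $D$.

By the Borel–Cantelli lemma, almost surely $\varepsilon_L\le\eta\,e^{C_2DM}$ for all large $D$. Here $C_2$ is deterministic and does not depend on $\Lambda$. Choosing $\Lambda\ge8C_2/\kappa$ proves the lemma. ∎

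*Step 4: returning to the input.* We prove that, for each $k=\tau,\tau-1,\dots,0$, there are constants $c,C$ such that

$$\mathcal N_D(h_k^\alpha)\le C^{|\alpha|+1}e^{-cD}\qquad\text{for all multi-indices }\alpha\text{ and all }D\ge1.\tag{9}$$

The left side is at most $1$, so only large $D$ matter.

Begin with $k=\tau$. Take the maps of Lemma 1 for the process shifted by $\tau$, and put $t=L-\tau$ and $H=p_t\circ\Phi_t$. Then $H(y_\tau)=p_t(y_L)$.

By (c) and Cauchy's estimate, $\|H'-I\|\le1/2$ on $|y|\le1/(8Q)$. So $H$ is injective there and has a holomorphic inverse $G$ on $|u|<\rho:=1/(16Q)$. This inverse has real Taylor coefficients and satisfies $|G|\le1$. By (6) and (c), we have $|H(y_\tau)|\le\rho/2$. Applying (4) to $G^\alpha$ gives

$$\big\|y_\tau^\alpha-([G^\alpha]_d\circ p_t)(y_L)\big\|_\infty\le2^{-d}.$$

The polynomial $[G^\alpha]_d\circ p_t$ has degree at most $rd$. By (4) and (b), its norm is at most
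$$\big((w+1)Qe^{\chi L}/\rho\big)^d\le e^{(\chi+1)Ld}$$
for large $L$. Take $d=\lfloor c_1D\rfloor$, where $c_1=\min\{1/r,\ \kappa/(16\chi+16)\}$. Lemma 3 gives, uniformly in $\alpha$,

$$\mathcal N_D(y_\tau^\alpha)\le2^{-d}+e^{-\kappa LD/16}.$$

Since $h_\tau^\alpha=(z_\tau+y_\tau)^\alpha$ is a polynomial in $y_\tau$ of norm at most $2^{|\alpha|}$, inequality (9) holds for $k=\tau$.

Now suppose that (9) holds for some $k\ge1$. Let $W,b$ be the parameters of layer $k$ in (1). Because $w\ge n$, the matrix $W$ almost surely has a left inverse $W^+$. Hence

$$h_{k-1}=\Psi(h_k),\qquad\Psi(u)=W^+(\operatorname{artanh}u-b),$$

and $\Psi$ is holomorphic on $|u|<1$. By compactness, there are $\rho',\nu\in(0,1)$ with $|h_k|\le\nu\rho'$ on $K$. Let $C'$ bound $|\Psi|$ on $|u|\le\rho'$. Approximating $\Psi^\alpha$ by $[\Psi^\alpha]_d$ and using (4) and (9), we get

$$\mathcal N_D(h_{k-1}^\alpha)\le(C')^{|\alpha|}\Big(\frac{\nu^{d+1}}{1-\nu}+\Big(\frac{w+1}{\rho'}\Big)^dC^{d+1}e^{-cD}\Big).$$

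Taking $d=\lfloor c'D\rfloor$ with $c'$ small proves (9) for $k-1$, with new constants. The number $\tau$ of these steps does not depend on $D$, so (9) holds for $h_0=x$.

Finally, let $P$ have degree at most $d$. Expanding it in Chebyshev polynomials on $K$ shows that $\|P\|\le C^d\|P\|_\infty$. Hence $\mathcal N_D(P)\le C^{d+1}e^{-cD}\|P\|_\infty$. When $D$ is a sufficiently large fixed multiple of $d$, this is at most $\frac12e^{-d}\|P\|_\infty$. For this choice, $L=O(d^w)$ and $\log(1/\eta)=O(d^{w+1})$. The definition of $\mathcal N_D$ gives (3), and the Weierstrass theorem gives density. ∎

**Remark 1:** For $n=w=1$, Proposition 1 removes every condition on the variances. Almost every Gaussian chain of single tanh neurons is a universal approximator once the shortcuts are attached. A single draw of the chain works for all targets.

**Remark 2:** Theorem 1 fails for ReLU at every fixed width. With probability $2^{-w(w+1)}$, all parameters of a given layer $k\ge2$ are negative. That layer then outputs zero, and all later layers are constant. This happens at some depth almost surely, so the frozen ReLU features span a finite-dimensional space.

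### C. A family of networks

In the family $\Omega$ of [1], every hidden neuron reads one parent and has a shortcut to the output. We consider its multivariate version with frozen weights. Take a finite rooted tree whose root is the input. Every other vertex is an independent random layer of width $w$, as in (1), which reads its parent. Every vertex has a trainable shortcut to the output.

**Proposition 2:** Let $w\ge n$ and $\lambda<0$. For every $g\in C(K)$ and $\delta>0$, there is an integer $N$ with the following property. For every tree with at least $N$ vertices, with probability at least $1-\delta$, some choice of shortcuts approximates $g$ uniformly within $\delta$.

**The sketch of analysis:** A large tree contains a long path or a vertex with many children. Theorem 1 handles the first case, and the classical approximation theorem handles the second.

**Analysis:** By Theorem 1, there is $L_0\ge1$ such that a chain of depth $L_0$ succeeds with probability at least $1-\delta$.

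Now consider a vertex at depth $k<L_0$ with infinitely many children. Its output $h_k$ is almost surely injective on $K$, so $g$ is a continuous function of $h_k$. Finite linear combinations of tanh neurons are dense in the continuous functions on any compact Euclidean set [2]. The parameters of the children's neurons are almost surely dense in their parameter space. Hence finitely many of these children suffice.

It follows that there is $L_1\ge2$ such that, for each $k<L_0$, a vertex at depth $k$ with $L_1$ children succeeds with probability at least $1-\delta$. Every tree with at least $L_1^{L_0}$ vertices contains such a vertex or a path of length $L_0$ from the root. Set all other shortcuts to zero. ∎

## IV. RATE AND GENERALIZATION BOUND ANALYSIS

In this section, $w=n$ and $\lambda<0$. For $s>0$, let $\mathcal H^s$ be the unit ball of the Hölder space of order $s$ on $K$. Constants may now also depend on $s$. We write $\asymp$ for equality up to such constants, and $\|\cdot\|_{L^p}$ for the norm of $L^p(K)$.

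**Theorem 2:** Almost surely, for every $s>0$, every $2\le p\le\infty$, every depth $L\ge1$ and every $B\ge2$,

$$\sup_{g\in\mathcal H^s}\ \inf_{\|v\|_1\le B}\|g-F_v\|_{L^p}\ \asymp\ L^{-s/n}+(\log B)^{-s/(n+1)} .\tag{10}$$

If $v$ is unconstrained, the second term is absent.

**Insight:** Beyond depth about $d^n$, all neurons are within $e^{-cd^{n+1}}$ of one common space of dimension $O(d^n)$. Shortcut weights much smaller than $e^{cd^{n+1}}$ cannot amplify the difference. The large weights in Theorem 1 are therefore necessary.

**Preliminaries:** Jackson's theorem [27] states that every $g\in\mathcal H^s$ is uniformly within $Cd^{-s}$ of a polynomial of degree at most $d$. We also need the classical bound that every $m$-dimensional space $V\subset L^2(K)$ satisfies

$$\sup_{g\in\mathcal H^s}\operatorname{dist}_{L^2}(g,V)\ge c\,m^{-s/n}.\tag{11}$$

To see this, divide $K$ into between $2m$ and $Cm$ congruent cubes. Place the same smooth bump of height $cm^{-s/n}$ inside each cube. Every signed sum of the bumps lies in $\mathcal H^s$ and has $L^2$ norm of order $m^{-s/n}$. For independent random signs, its projection onto $V$ retains at most half of its squared norm in expectation. This proves (11).

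**Analysis:** For the upper bound, take $d=\lfloor c\min\{L^{1/n},(\log B)^{1/(n+1)}\}\rfloor$ with $c$ small. If $d=0$, use $v=0$. Otherwise, apply Theorem 1 to the Jackson polynomial of degree $d$. The resulting network respects both budgets and has error at most $Cd^{-s}$.

For the lower bound, it suffices to take $p=2$. The networks of depth $L$ lie in a space of dimension at most $1+n+nL$. By (11), the error is at least $cL^{-s/n}$.

To obtain the second term, let $d$ be large. Since good times have positive density, there is a good time $\sigma\in[d^n,2d^n]$. Let $V$ be spanned by the coordinates of $h_0,\dots,h_\sigma$ and the polynomials in $y_\sigma$ of degree at most $d$. Then $\dim V\le Cd^n$.

By Lemma 1(a), each coordinate of every later $y_k$ is a holomorphic function of $y_\sigma$, bounded by $1$ on $|y|<1/Q$. By (6), we have $Q|y_\sigma|\le e^{-\kappa d^n/2}$ on $K$. Inequality (4) now places every later neuron within $2e^{-\kappa d^{n+1}/2}$ of $V$. Whatever the depth, (11) shows that the left side of (10) is at least

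$$c\,d^{-s}-2Be^{-\kappa d^{n+1}/2}.$$

Choose $d=\lceil C(\log B)^{1/(n+1)}\rceil$ with $C$ large. The second term is then at most half of the first, which proves (10). ∎

**Remark 3:** By (11), no linear space of dimension $O(L)$ has a better rate than $L^{-s/n}$. One random narrow chain attains this rate for all $s$ simultaneously. The faster rates in [11], [12] require hidden weights that depend on the target.

We next consider training. Let $m=1+n+nL$ be the number of trainable parameters. Run gradient descent on $\frac12\|F_v-g\|_{L^2}^2$ from $v=0$, with step size $1/m$. Let $v^{(T)}$ be the iterate after $T$ steps.

**Proposition 3:** Almost surely, for every $s>0$, $L\ge1$ and $T\ge m^2$,

$$\sup_{g\in\mathcal H^s}\|g-F_{v^{(T)}}\|_{L^2}\ \asymp\ L^{-s/n}+(\log T)^{-s/(n+1)} .$$

**Analysis:** All features are bounded by $1$, so the loss is a convex quadratic whose Hessian has norm at most $m$. The standard estimate for gradient descent gives, for every $v$,

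$$\|g-F_{v^{(T)}}\|_{L^2}^2\le\|g-F_v\|_{L^2}^2+\frac mT\|v\|_2^2 .$$

Choose $v$ by Theorem 2 with $B=2T^{1/8}$. The last term is at most $4T^{-1/4}$, and the upper bound follows.

For the lower bound, let $\omega>0$ be a singular value of the map $v\mapsto F_v$. The corresponding coordinate of $v^{(T)}$ equals that of $g$ multiplied by

$$\frac{1-(1-\omega^2/m)^T}{\omega}\le\min\Big\{\frac1\omega,\frac{T\omega}m\Big\}\le\sqrt{T/m}.$$

Hence $\|v^{(T)}\|_1\le\sqrt m\,\|v^{(T)}\|_2\le\sqrt T$. Apply Theorem 2 with $B=\sqrt T$. ∎

Finally, let $(X_i,Y_i)_{i\le S}$ be $S\ge2$ independent and identically distributed samples, independent of the hidden layers. Assume that $X_i\in K$, that $\operatorname{Var}(Y_i\mid X_i)\le1$, and that $g(x)=\mathbb E[Y_i\mid X_i=x]$ belongs to $\mathcal H^s$. Fit the shortcuts by least squares at depth $L=\lceil(S/\log S)^{n/(2s+n)}\rceil$. Let $\hat g$ be the fitted function clipped to $[-1,1]$.

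**Proposition 4:** For almost every draw of the hidden layers,

$$\mathbb E\,|\hat g(X)-g(X)|^2\le C\Big(\frac{\log S}{S}\Big)^{2s/(2s+n)},$$

where the expectation is over the sample and a fresh input $X$.

**Analysis:** Under these assumptions, Theorem 11.3 of [28] bounds the risk of clipped least squares over a linear space $V$ by

$$C\,\frac{(1+\log S)\dim V}{S}+8\inf_{F\in V}\mathbb E|F(X)-g(X)|^2 .$$

Here $\dim V=O(L)$, and Theorem 2 bounds the infimum by $CL^{-2s/n}$. Substituting the value of $L$ proves the claim. ∎

**Remark 4:** This is the minimax rate [29] up to the logarithm. Norm-based bounds, such as the one in [1], grow with the norm of the output layer. By Theorem 2, worst-case accuracy $\varepsilon$ requires $\log\|v\|_1$ of order $\varepsilon^{-(n+1)/s}$. The frozen network generalizes because it has few trainable parameters, even though they are very large.

## V. DISCUSSION

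The collapse of an ordered chain is usually described as a loss of information. Theorems 1 and 2 give a more precise picture. The information remains linearly accessible across the layers, and each layer contributes as much as an optimally chosen basis function, up to a constant factor. What is lost is numerical conditioning. Proposition 3 measures this loss: plain gradient descent converges, but only logarithmically in the number of steps. It answers a form of the training question raised in [1], for tanh networks with frozen hidden layers. It does not address convergence to the particular ReLU construction given there.

Three questions remain. First, our proofs require $\lambda<0$. We expect universality to fail when $\lambda>0$, because the features should then behave like a lacunary series, but we have not proved this. Second, for $w>n$, Theorem 1 gives the rate $L^{-s/w}$, and we do not know whether it improves to $L^{-s/n}$. Third, our constants are almost surely finite, but we have not estimated their tails or their dependence on the dimension.

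## VI. CONCLUSION

We have shown that shortcuts to the output turn an untrained, ordered tanh chain into a universal approximator at the smallest possible width. At that width, the chain attains the optimal linear approximation rate for every Hölder smoothness. We have also determined the required size of the shortcut weights and the convergence rate of gradient descent, and obtained a nearly minimax generalization bound.
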